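\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\av}{\operatorname{av}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cX}{\mathcal X}
\newcommand{\EX}{E_{\mathcal X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf A Short Proof of the Limit Theory for\\ Expected Shortfall Panel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected Shortfall (ES) panel regression, introduced by Hou, Kong, Wang and Wu, describes tail losses through unit-specific coefficients and latent factors. Their main result is that a two-stage estimator of the coefficients is $\sqrt T$-consistent and asymptotically normal. We derive the limit theory from one least squares inequality, with no eigenvector expansion, rotation matrix or system of equations across units. The argument applies whenever $\sqrt T/N\to0$. Like the original proof, it conditions on the covariates and factors and takes the usual rate of quantile regression as given. The rate theorem follows at once. The normal limit follows with the stated variance, after restoring a centering term that the original calculation loses. This term is negligible for all but a vanishing fraction of the units, and for every unit when units are independent. An example shows that it cannot be dropped in general.
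\end{abstract}

\section{Introduction}

Expected Shortfall (ES), the mean of an outcome below one of its quantiles, is a standard measure of downside risk. No loss function elicits it alone, although the pair formed by the quantile and ES is elicitable \citep{FZ}. \citet{Bar} and \citet{HTZ} fit ES regressions in two steps: a quantile regression, followed by least squares on a pseudo-response that is insensitive to the first step.

\citet{HKWW}, henceforth HKWW, carry this method to panels with latent factors. We mark their numbered statements with the prefix H. Their main result consists of $\sqrt T$-consistency (Theorem H-3.1) and asymptotic normality (Theorem H-3.3) of the ES coefficients. The proof adapts \citet{Bai09}. It splits the eigenvector equation for the estimated factors into sixteen terms, bounds fifteen of them three times over, and then inverts a system of $N$ coupled equations. The mean-regression analogue with unit-specific slopes is studied by \citet{Song} and \citet{AB}. \citet{BN} shorten the proofs for pure factor models, still by way of rotation matrices. A later paper, \citet{HKWW2}, concentrates on non-asymptotic bounds and places its asymptotic results in a supplement, which we have not examined.

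In this paper, we compare the least squares criterion at the estimated factors with its value at one well-chosen competitor. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof. The competitor is the infeasible estimator obtained by regressing each cross-section on the true loadings. At this point the main cross term in the criterion vanishes exactly, and the resulting inequality gives both consistency and the precision needed for a limit law. The first stage is handled by convexity, without a Taylor expansion.

\item The proof uses fewer of the stated conditions. It replaces $T/N\to\rho$ by $\sqrt T/N\to0$ and does not use Assumptions H-3.3(iii) or H-3.4. Of Assumptions H-3.6--H-3.8 it needs only two limits for the unit under study. The others serve only to compare our formulas with those of HKWW.

\item We identify what must change in the printed statements. Two facts that HKWW use in their proofs are listed here as hypotheses: the conditions on the responses hold given the covariates and factors, and the first stage converges at rate $\sqrt T$. The intercept needs a normalization, without which their identification condition cannot hold. With these provisions we prove Theorem H-3.1 in full. Theorem H-3.3 can still fail for exceptional units, so we do not prove it as printed. We prove it for every unit with an explicit centering term, and without that term whenever the linear representation on which HKWW rely is valid.
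\end{itemize}

Several ingredients are borrowed. That principal components behave to first order like a regression on the true loadings goes back to \citet{Bai03}. \citet{MW} study the concentrated criterion through the operator norm of the errors. Our bound on that norm is of the kind in Lemma 1 of \citet{BN}, whose Assumption A3(ii) excludes the analogue of our centering term. Splitting the check loss into a linear part and a nonnegative remainder is the device of \citet{Kn}. For monotonicity bounds on this remainder in the absence of covariates, see \citet{WZ}.

Section \ref{sec:model} describes the model and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:example} gives the counterexample. The proofs follow the conclusion.

We write $\|A\|$ for the Frobenius norm and $\|A\|_{\op}$ for the operator norm. The projection onto the column space of $A$ is $P_A$, and $M_A=I-P_A$. For a family indexed by $k\in[N]=\{1,\dots,N\}$, put
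\[
\av_k a_k=\frac1N\sum_{k=1}^Na_k,\qquad |a_k|_N=\bigl(\av_k\|a_k\|^2\bigr)^{1/2}.
\]
The index $i$ denotes the unit under study, which may depend on $N$. The positive constants $c\le M$ and $C$ do not depend on $N$, $T$ or the unit, and $C$ may change from line to line.

\section{Model Setup and Methodologies}\label{sec:model}

Fix $\tau\in(0,1)$. We observe responses $Y_{kt}$ and covariates $X_{kt}\in\mathbb R^q$ for $k\in[N]$ and $t\in[T]$. The factors $f_t^0$ and loadings $\lambda_k$ lie in $\mathbb R^r$, where $q$ and $r$ are fixed and known. Stack them as rows of $X_k$, $F^0$ and $\Lambda$, and put $W_k=(X_k,F^0)$. Let $\cX$ be the $\sigma$-field generated by this design, and let $\EX$ denote expectation given $\cX$. The model is
\begin{equation}\label{eq:model}
P(Y_{kt}\le X_{kt}^\top\alpha_k^0\mid\cX)=\tau,\qquad
E(Y_{kt}\mid Y_{kt}\le X_{kt}^\top\alpha_k^0,\cX)=X_{kt}^\top\beta_k^0+\lambda_k^\top f_t^0 .
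\end{equation}

Let $D$ be a possibly empty matrix of columns shared by all the $X_k$, such as the constant $1_T$. Adding $DB$ to $F^0$, for any matrix $B$, can be offset by changing the coefficients on $D$. We therefore normalize $F^0$ to lie in
\[
\mathcal F=\{F\in\mathbb R^{T\times r}:F^\top F/T=I_r,\ D^\top F=0\}.
\]
Taking $D$ empty gives the normalization of HKWW. The choice of $D$ has no effect on the true or estimated coefficients of the remaining covariates.

\subsection{Two-Stage Estimation}

Let $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$. In the first stage, $\wh\alpha_k$ minimizes $\sum_t\rho_\tau(Y_{kt}-X_{kt}^\top\alpha)$. The pseudo-response of HKWW can be written as
\begin{equation}\label{eq:Z}
Z^*_{kt}(\alpha)=X_{kt}^\top\alpha+\tau^{-1}\min(Y_{kt}-X_{kt}^\top\alpha,0)=Y_{kt}-\tau^{-1}\rho_\tau(Y_{kt}-X_{kt}^\top\alpha).
\end{equation}
Stacking over $t$, put
\[
z_k=Z_k^*(\wh\alpha_k),\qquad \Delta_k=z_k-Z_k^*(\alpha_k^0),\qquad \eps_k=Z_k^*(\alpha_k^0)-X_k\beta_k^0-F^0\lambda_k .
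\]
Then $\EX\eps_k=0$ by \eqref{eq:model}. In the second stage, $\wh F$ is a global minimizer over $\mathcal F$ of
\[
S(F)=\av_k\|M_{(X_k,F)}z_k\|^2 ,
\]
and $\wh\beta_k$ is the coefficient on $X_k$ in the regression of $z_k$ on $(X_k,\wh F)$. This is the estimator analyzed by HKWW. No bound is imposed on the coefficients.

\subsection{An Infeasible Factor Estimator}

Regressing the vectors $z_k-X_k\beta_k^0$ on the true loadings gives
\[
\wt F=F^0+\Phi,\qquad \Phi=\sum_{k=1}^N(\eps_k+\Delta_k)\lambda_k^\top(\Lambda^\top\Lambda)^{-1},
\]
with residuals $u_k=\eps_k+\Delta_k-\Phi\lambda_k$. Hence
\begin{equation}\label{eq:recenter}
z_k=X_k\beta_k^0+\wt F\lambda_k+u_k,\qquad \sum_{k=1}^Nu_k\lambda_k^\top=0 .
\end{equation}
This is a panel regression with the original coefficients and loadings, whose errors are exactly orthogonal to the loadings. The only property of $\wh F\in\mathcal F$ that we use is $S(\wh F)\le S(\wt F)$.

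\section{Theoretical Results}\label{sec:theory}

Throughout, $N,T\to\infty$ with $\sqrt T/N\to0$. Theorem H-3.1 assumes $T/N\to\rho$. Theorem H-3.3 displays no relative rate, but its proof starts from the expansion obtained for Theorem H-3.1.

\subsection{Limiting Theory}

\begin{assumption}[Design and Identification]\label{as:design}
Part (i) holds, and parts (ii) and (iii) hold with probability tending to one.
\begin{enumerate}
\item $E\|X_{kt}\|^4\le M$ and $E\|f_t^0\|^4\le M$ for all $k,t$.
\item The eigenvalues of $\Lambda^\top\Lambda/N$ and of all the $W_k^\top W_k/T$ lie in $[c,M]$, and $\max_k\|\lambda_k\|\le M$.
\item $|M_{(X_k,F)}V\lambda_k|_N^2\ge c\|V\|^2$ for all $F\in\mathcal F$ and $V\in\mathbb R^{T\times r}$ with $(D,F)^\top V=0$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) come from Assumptions H-3.1(i), H-3.2 and H-3.5(i), the last being uniform over units as in the proof of Proposition H-3.1. Assumption H-3.5(ii) bounds the eigenvalues of $\av_k\lambda_k\lambda_k^\top\otimes(I_T-P_{M_FX_k})$ away from zero. Evaluating this quadratic form at $\operatorname{vec}V$ gives part (iii).

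The restriction on $V$ matters. If $r\ge1$ and every $X_k$ contains a constant, the matrix above, at $F=F^0$, annihilates $a\otimes M_{F^0}1_T$ for all $a\in\mathbb R^r$. Assumption H-3.5(ii) then fails, and the printed theorems are vacuous. Taking $D=1_T$ removes these directions.

\begin{assumption}[Error Structure]\label{as:error}
Let $\sigma_{kl,ts}=\EX\eps_{kt}\eps_{ls}$ and $\delta_{kl}=\max_{t,s}|\sigma_{kl,ts}|$. Almost surely:
\begin{enumerate}
\item given $\cX$, each sequence $(Y_{kt})_t$ is strongly mixing, with coefficients satisfying $\sum_h\alpha(h)\le M$;
\item $\EX\eps_{kt}^4\le M$, $\|\EX\eps_k\eps_k^\top\|_{\op}\le M$, $\sum_{k,l}\delta_{kl}\le MN$ and $\sum_{k,l,t,s}|\sigma_{kl,ts}|\le MNT$;
\item $\sum_{t,s}\sum_{j,k,l,m}|\operatorname{cov}(\eps_{jt}\eps_{kt},\eps_{ls}\eps_{ms}\mid\cX)|\le MN^2T$.
\end{enumerate}
\end{assumption}

Assumption \ref{as:error} consists of Assumption H-3.1(ii) and part of Assumption H-3.3. Here and in \eqref{eq:model} we condition on the whole design, which excludes lagged responses as covariates. HKWW do not display this conditioning, but their proofs use it. Lemma H-B.2 takes covariates and factors outside expectations, Lemma H-B.5 uses $M_{F^0}X_i$ as weights in a centered mixing sum, and the proof of Theorem H-3.3 takes the scores to have mean zero given the design.

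\begin{assumption}[First-Stage Rate]\label{as:first}
With $d_k=\sqrt T(\wh\alpha_k-\alpha_k^0)$, we have $d_i=O_p(1)$ and $|d_k|_N=O_p(1)$.
\end{assumption}

HKWW quote this rate from quantile regression theory in Lemma H-A.1 and average it over units in Lemma H-A.2. Some such condition is needed. Take $r=0$, $X_{kt}=1$, $\tau=1/2$, and independent signs $Y_{kt}=\pm1$ with equal probabilities. Then $\eps_{kt}=0$, and Assumptions H-3.1--H-3.8 hold trivially. Yet $\wh\beta_i-\beta_i^0=2\max(T^{-1}\sum_tY_{it},0)$, which is not asymptotically normal. \citet{St} describes this effect for trimmed means.

The following proposition is the main step.

\begin{proposition}\label{pr:factor}
Under Assumptions \ref{as:design}--\ref{as:first}, $\|M_{\wh F}\wt F\|=o_p(1)$.
\end{proposition}

The norm here is not divided by $\sqrt T$. Thus $\wh F$ may be replaced by $\wt F$ in the regression for any unit, at a cost of $o_p(T^{-1/2})$. To state the outcome, define
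\[
A_k=\Bigl(\frac{X_k^\top M_{F^0}X_k}{T}\Bigr)^{-1},\qquad \zeta_k=\frac{\Phi^\top\eps_k}{\sqrt T},\qquad b_k=A_k\frac{X_k^\top F^0}{T}\zeta_k .
\]

\begin{theorem}\label{th:rate}
Under Assumptions \ref{as:design}--\ref{as:first},
\begin{equation}\label{eq:expansion}
\sqrt T(\wh\beta_i-\beta_i^0)=A_i\frac{X_i^\top M_{F^0}\eps_i}{\sqrt T}-b_i+o_p(1).
\end{equation}
Moreover:
\begin{enumerate}
\item if $T=O(N)$, then $\sqrt T(\wh\beta_i-\beta_i^0)=O_p(1)$;
\item $\av_k\|b_k\|=o_p(1)$;
\item $b_i=o_p(1)$ if, given $\cX$, unit $i$ is independent of the collection of units outside a nonrandom set $\mathcal I$ of size $o(N/\sqrt T)$.
\end{enumerate}
\end{theorem}

Part (i) is Theorem H-3.1. The first term in \eqref{eq:expansion} is the error of least squares with known quantiles and factors. The second measures the correlation between the errors of unit $i$ and the error in $\wt F$. Part (ii) gives $\av_kE\min(1,\|b_k\|)\to0$, so $b_k=o_p(1)$ uniformly outside a nonrandom set of $o(N)$ units. By part (iii), no unit is exceptional when the units are conditionally independent.

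\subsection{Asymptotic Normality}

Put $a_{jk}=\lambda_j^\top(\Lambda^\top\Lambda/N)^{-1}\lambda_k$. The scores of HKWW are\footnote{Assumption H-3.8 prints $X_k$ in place of the second $X_j$. Our results hold for either version.}
\[
U_j=T^{-1/2}\bigl(X_j^\top M_{F^0}\eps_j-\av_k a_{jk}X_j^\top M_{F^0}\eps_k\bigr).
\]

\begin{assumption}[Limits for the Unit under Study]\label{as:clt}
$A_i\xrightarrow{p}A_i^0$ and $U_i\xrightarrow{d}\mathcal N(0,\Sigma_{ii})$, where $A_i^0$ and $\Sigma_{ii}$ are nonrandom.
\end{assumption}

Assumption \ref{as:clt} is contained in Assumptions H-3.7(ii) and H-3.8(i). To compare with HKWW, let $H$ have blocks $H_{jk}=a_{jk}A_jX_j^\top M_{F^0}X_k/T$, and put $G=(I-H/N)^{-1}$. Let $A_j^0$, $H_{jk}^0$ and $\Sigma_{jk}$ be the limits of $A_j$, $H_{jk}$ and $\EX U_jU_k^\top$, and put $G^0=(I-H^0/N)^{-1}$. The variance in Theorem H-3.3 is
\[
\Omega_i=\sum_{j,k}G_{ij}^0A_j^0\,\Sigma_{jk}\,(G_{ik}^0A_k^0)^\top .
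\]
Assumptions H-3.6(ii) and H-3.8(ii) state that
\begin{equation}\label{eq:rows}
\sum_j\|G_{ij}\|=O_p(1),\qquad \max_j\sum_k\|\EX U_jU_k^\top\|\le M .
\end{equation}
As in the proof of Theorem H-3.3, we understand these bounds to apply also to the limits $G^0_{ij}$ and $\Sigma_{jk}$.

\begin{theorem}\label{th:normal}
Under Assumptions \ref{as:design}--\ref{as:clt},
\[
\sqrt T(\wh\beta_i-\beta_i^0)+b_i\xrightarrow{d}\mathcal N(0,A_i^0\Sigma_{ii}A_i^0).
\]
If the objects above exist and satisfy \eqref{eq:rows}, then $\Omega_i=A_i^0\Sigma_{ii}A_i^0+O(1/N)$ and
\begin{equation}\label{eq:rep}
\sqrt T(\wh\beta_i-\beta_i^0)=\sum_jG_{ij}A_jU_j-b_i+o_p(1).
\end{equation}
\end{theorem}

When $b_i=o_p(1)$, this is the conclusion of Theorem H-3.3, with the double sum in the variance reduced to one term. HKWW deduce their theorem from \eqref{eq:rep} with $b_i$ omitted. That representation is therefore valid exactly when $b_i=o_p(1)$.

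\section{A Counterexample}\label{sec:example}

Assumption H-3.3 limits cross-sectional dependence only on average, so a single unit may influence all the others. Let $T=4N$ run through powers of two. Let $\xi_0=1_T,\xi_1,\dots,\xi_N$ be the first columns of the Sylvester--Hadamard matrix of order $T$; they are orthogonal and have entries $\pm1$. Take $\tau=1/2$, $q=r=1$, $D$ empty, and
\[
F^0=\xi_0,\qquad X_k=\xi_0+\xi_k .
\]
There is no constant covariate, as Assumption H-3.5(ii) requires. Let the $\eta_{kt}$ be independent and uniform on $[-1,1]$. Using an independent coin for each $(k,t)$, set $Y_{kt}=\eta_{1t}$ with probability $k^{-1/2}$, and $Y_{kt}=\eta_{kt}$ otherwise. Then \eqref{eq:model} holds with $\alpha_k^0=\beta_k^0=0$ and $\lambda_k=-1/2$.

\begin{proposition}\label{pr:example}
This panel satisfies Assumptions H-3.1--H-3.8 and \ref{as:design}--\ref{as:clt}, but
\[
\sqrt T(\wh\beta_1-\beta_1^0)\xrightarrow{d}\mathcal N(10/3,\ 5/12).
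\]
\end{proposition}

The discrepancy can be located in the proof of Lemma H-B.4. The term $a7$ there is, up to transposition, the part of $\zeta_k$ that does not involve the first stage. Its evaluation keeps a factor $1/T$ that has already cancelled.

\section{Conclusion}

Comparing the estimated factors with a regression on the true loadings reduces the limit theory of ES panel regression to one inequality and a few second moments. It also shows which units obey the centered normal limit. We have not treated the selection of the number of factors or the non-asymptotic bounds of HKWW. Estimating $b_i$ for influential units is a natural next question.

\appendix
\section*{Supplementary Materials}

We work on the event in Assumption \ref{as:design}(ii)--(iii), which belongs to $\cX$, and restrict all expectations to it. Put $\kappa=1/N+1/T$, so that $\sqrt T\kappa\to0$. Let $\eps$ and $\Delta$ be the $T\times N$ matrices with columns $\eps_k$ and $\Delta_k$. With $\bar\eps=\av_k\eps_k\lambda_k^\top$ and $\bar\Delta=\av_k\Delta_k\lambda_k^\top$, we have $\Phi=(\bar\eps+\bar\Delta)(\Lambda^\top\Lambda/N)^{-1}$.

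\section{Proof of Proposition \ref{pr:factor}}

Put $\omega=(\|\eps\|_{\op}+\|\Delta\|)/\sqrt{NT}$. Since $(u_1,\dots,u_N)=(\eps+\Delta)M_\Lambda$, every $T\times r$ matrix $V$ satisfies
\begin{equation}\label{eq:omega}
|V^\top\eps_k|_N\le\omega\sqrt T\|V\|,\qquad |V^\top u_k|_N\le\omega\sqrt T\|V\| .
\end{equation}
The score of unit $k$ in \eqref{eq:recenter} is
\begin{equation}\label{eq:score}
s_k=\frac{(X_k,\wt F)^\top u_k}{\sqrt T}=\frac{W_k^\top\eps_k}{\sqrt T}+\binom{0}{\zeta_k}+\varrho_k,\qquad
\varrho_k=\frac{(X_k,\wt F)^\top(\Delta_k-\Phi\lambda_k)}{\sqrt T}.
\end{equation}
The four lemmas after the proof bound these quantities. None of them involves $\wh F$.

\begin{proof}
Let $V=M_{(D,\wh F)}\wt F$, $h_k=P_{(X_k,\wt F)}u_k$ and $\wh h_k=P_{(X_k,\wh F)}u_k$. The columns of $\wt F-V$ lie in the span of $(X_k,\wh F)$ for every $k$. Hence \eqref{eq:recenter} gives
\begin{align*}
S(\wh F)&=|M_{(X_k,\wh F)}V\lambda_k|_N^2+2\av_k(u_k-\wh h_k)^\top V\lambda_k+|u_k|_N^2-|\wh h_k|_N^2,\\
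S(\wt F)&=|u_k|_N^2-|h_k|_N^2,
\end{align*}
and also $\av_ku_k^\top V\lambda_k=0$. The span of $M_D\wt F$ is contained in that of some member of $\mathcal F$, so $S(\wh F)\le S(\wt F)$. By Assumption \ref{as:design}(iii),
\begin{equation}\label{eq:basic}
c\|V\|^2\le2\av_k\wh h_k^\top V\lambda_k+|\wh h_k|_N^2-|h_k|_N^2 .
\end{equation}
We use this inequality twice.

First, dropping its last term and applying Cauchy--Schwarz gives $\|V\|\le C|\wh h_k|_N$. By Lemmas \ref{le:uniform}--\ref{le:score},
\[
\|V\|\le C\bigl(|P_{(X_k,\wh F)}\eps_k|_N+|\Delta_k|_N+\|\Phi\|\bigr)=o_p(\sqrt T).
\]
Thus, with probability tending to one, $\wt F$ and $\wt F-V$ lie in the ball $\|F-F^0\|\le\sqrt{cT}/2$. On this ball the singular values of $w=(X_k,F)/\sqrt T$ lie in $[\sqrt c/2,2\sqrt M]$. Therefore $J_k(F)=w(w^\top w)^{-1}$ satisfies
\[
\|J_k(F)\|\le C,\qquad \|J_k(F)-J_k(F')\|\le C\|F-F'\|/\sqrt T .
\]
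Also $(X_k,\wt F-V)$ has rank $q+r$, so it has the same span as $(X_k,\wh F)$. It follows that
\[
h_k=J_k(\wt F)s_k,\qquad \wh h_k=J_k(\wt F-V)\Bigl\{s_k-\frac1{\sqrt T}\binom{0}{V^\top u_k}\Bigr\}.
\]
By \eqref{eq:omega}, Lemma \ref{le:score} and $T^{-1/2}\le\kappa^{1/2}$,
\[
|h_k|_N=o_p(\kappa^{-1/4}),\qquad |\wh h_k-h_k|_N\le\theta\|V\|,\qquad \theta=C\bigl(T^{-1/2}|s_k|_N+\omega\bigr)=O_p(\kappa^{1/4}).
\]
Next let $g=\av_kh_k\lambda_k^\top$. Replace $J_k(\wt F)$ by $J_k(F^0)$ and insert \eqref{eq:score}. Lemmas \ref{le:moment}(ii) and \ref{le:score} give
\[
\|g\|\le\|\av_kP_{W_k}\eps_k\lambda_k^\top\|+C\av_k(\|\zeta_k\|+\|\varrho_k\|)+CT^{-1/2}\|\Phi\|\,|s_k|_N=o_p(1).
\]

Now substitute $\wh h_k=h_k+(\wh h_k-h_k)$ in \eqref{eq:basic} to get
\[
(c-2M\theta-\theta^2)\|V\|^2\le2\bigl(\|g\|+\theta|h_k|_N\bigr)\|V\| .
\]
Hence $\|V\|=o_p(1)$. Finally, $D^\top\wh F=D^\top F^0=0$ gives $M_{\wh F}\wt F=V+P_D\Phi$, and $\|P_D\Phi\|\le\|P_{W_i}\Phi\|\le CT^{-1/2}\|W_i^\top\Phi\|=o_p(1)$ by Lemma \ref{le:score}.
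\end{proof}

\begin{lemma}\label{le:moment}
Let $Q_1,\dots,Q_N$ be $\cX$-measurable matrices of the same size, with $T$ columns. Then
\begin{enumerate}
\item $\EX\|Q_k\eps_k\|^2\le M\|Q_k\|^2$;
\item $\EX\|\av_kQ_k\eps_k\lambda_k^\top\|^2\le C(\sqrt T/N)\max_k\|Q_k\|^2$;
\item $\EX\|\bar\eps\|^2\le CT/N$ and $\EX\|\eps^\top\eps\|^2\le CN^2T^2\kappa$;
\item $\av_k\EX\|\bar\eps^\top\eps_k\|\le C(T/N+\sqrt{T/N})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_{kl}=\EX\eps_k\eps_l^\top$. Part (i) follows from $\|\Gamma_{kk}\|_{\op}\le M$. For (ii), expand the square and use $|\EX\eps_k^\top Q_k^\top Q_l\eps_l|\le\|Q_k\|\|Q_l\|\|\Gamma_{kl}\|$ together with
\[
\sum_{k,l}\|\Gamma_{kl}\|\le\sum_{k,l}\Bigl(\delta_{kl}\sum_{t,s}|\sigma_{kl,ts}|\Bigr)^{1/2}\le(MN\cdot MNT)^{1/2}.
\]
For the rest, note that $|\EX\eps_k^\top\eps_l|\le T\delta_{kl}$ and $\delta_{kl}\le C$. This gives the first bound in (iii), and also $\|\EX\eps^\top\eps\|^2\le CNT^2$. By Assumption \ref{as:error}(iii), the absolute covariances among the entries of $\eps^\top\eps$ sum to at most $MN^2T$, which completes (iii). Finally, $\bar\eps^\top\eps_k=\av_l\lambda_l\eps_l^\top\eps_k$. By the same two facts, the norm of its conditional mean averages over $k$ to at most $CT/N$, and so does the trace of its conditional variance. This proves (iv).
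\end{proof}

\begin{lemma}\label{le:uniform}
$\sup_{F\in\mathbb R^{T\times r}}|P_{(X_k,F)}\eps_k|_N=o_p(\sqrt T)$.
\end{lemma}

\begin{proof}
For $\mathbf k=(k_1,\dots,k_m)\in[N]^m$, let $\eps_{\mathbf k}=(\eps_{k_1},\dots,\eps_{k_m})$, and let $Q_{\mathbf k}$ project onto the span of $X_{k_1},\dots,X_{k_m}$. Adjoining $F$ enlarges this span by at most $r$ dimensions, so
\[
\sum_{a=1}^m\|P_{(X_{k_a},F)}\eps_{k_a}\|^2\le\|Q_{\mathbf k}\eps_{\mathbf k}\|^2+r\|\eps_{\mathbf k}\|_{\op}^2\le\|Q_{\mathbf k}\eps_{\mathbf k}\|^2+r\|\eps_{\mathbf k}^\top\eps_{\mathbf k}\| .
\]
The right side is free of $F$. Average over $\mathbf k$. The left side becomes $m|P_{(X_k,F)}\eps_k|_N^2$, while the average of $\|\eps_{\mathbf k}^\top\eps_{\mathbf k}\|^2$ is at most $m\av_k\|\eps_k\|^4+m^2N^{-2}\|\eps^\top\eps\|^2$. Jensen's inequality and Lemma \ref{le:moment}(i),(iii) give
\[
\EX\sup_F|P_{(X_k,F)}\eps_k|_N^2\le Mqm+CT(1/m+\kappa)^{1/2}.
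\]
Take $m=\lceil\sqrt T\rceil$.
\end{proof}

\begin{lemma}\label{le:first}
Let $\psi_{kt}=\tau-\mathbf 1(Y_{kt}\le X_{kt}^\top\alpha_k^0)$. For any matrix $B$ with rows $B_1^\top,\dots,B_T^\top$, put
\[
K_k(B)=\frac1{\tau T}\Bigl\{\Bigl\|\sum_t\psi_{kt}B_tX_{kt}^\top\Bigr\|+\max_t\|B_t\|\,\Bigl\|\sum_t\psi_{kt}X_{kt}\Bigr\|\Bigr\}.
\]
Then, for all $j$ and $k$,
\[
\|\Delta_k\|\le C\|d_k\|,\qquad T^{-1/2}\|B^\top\Delta_k\|\le\|d_k\|K_k(B),\qquad EK_k(W_j)^2\le CT^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $y_t=Y_{kt}-X_{kt}^\top\alpha_k^0$ and $v_t=X_{kt}^\top d_k/\sqrt T$. By \eqref{eq:Z}, $\tau\Delta_{kt}=\rho_\tau(y_t)-\rho_\tau(y_t-v_t)$. The first bound follows because $\rho_\tau$ is $1$-Lipschitz.

Since $\psi_{kt}$ is a subgradient of $\rho_\tau$ at $y_t$, the remainder $R_t=\psi_{kt}v_t-\tau\Delta_{kt}$ is nonnegative. Since $\wh\alpha_k$ minimizes the check loss, $\sum_t\Delta_{kt}\ge0$. Hence $\sum_t|R_t|\le\sum_t\psi_{kt}v_t$. The second bound now follows from $\tau B^\top\Delta_k=\sum_tB_t\psi_{kt}v_t-\sum_tB_tR_t$.

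Given $\cX$, the $\psi_{kt}$ are centered indicators, so their covariance at lag $h\ge1$ is at most $\alpha(h)$ in absolute value. Their covariance matrix thus has operator norm at most $1+2M$. Therefore $\EX K_k(W_j)^2\le CT^{-2}\|X_k\|^2\max_t\|W_{jt}\|^2$. It remains to use $\|X_k\|^2\le CT$ and $E\max_t\|W_{jt}\|^2\le(\sum_tE\|W_{jt}\|^4)^{1/2}\le C\sqrt T$.
\end{proof}

\begin{lemma}\label{le:score}
We have $\|\Phi\|=O_p(\sqrt{T\kappa})$, $\omega=O_p(\kappa^{1/4})$ and $|s_k|_N=o_p(\kappa^{-1/4})$. Each of $\av_k\|\zeta_k\|$, $\av_k\|\varrho_k\|$, $\varrho_i$ and $T^{-1/2}W_i^\top\Phi$ is $o_p(1)$.
\end{lemma}

\begin{proof}
Lemma \ref{le:first} gives $\|\bar\Delta\|\le M|\Delta_k|_N=O_p(1)$. The bounds on $\Phi$ and $\omega$ then follow from Lemma \ref{le:moment}(iii) and $\|\eps\|_{\op}^2\le\|\eps^\top\eps\|$. By \eqref{eq:omega} and Lemma \ref{le:moment}(iv),
\begin{align*}
|\zeta_k|_N&\le\omega\|\Phi\|=O_p(\sqrt T\kappa^{3/4})=o_p(\kappa^{-1/4}),\\
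\av_k\|\zeta_k\|&\le CT^{-1/2}\av_k\|\bar\eps^\top\eps_k\|+C\omega\|\bar\Delta\|=o_p(1).
\end{align*}
Lemma \ref{le:first} and Cauchy--Schwarz give
\[
T^{-1/2}\|W_k^\top\Phi\|\le CT^{-1/2}\|W_k^\top\bar\eps\|+C|d_l|_N\bigl\{\av_lK_l(W_k)^2\bigr\}^{1/2}.
\]
By the second-moment bounds in Lemmas \ref{le:moment}(ii) and \ref{le:first}, this is $o_p(1)$, both for $k=i$ and in the norm $|\cdot|_N$. Next, $(X_k,\wt F)=W_k+(0,\Phi)$ yields
\[
\|\varrho_k\|\le C\|d_k\|\Bigl\{\min\bigl(1,K_k(W_k)\bigr)+\frac{\|\Phi\|}{\sqrt T}\Bigr\}+C\Bigl\{\frac{\|W_k^\top\Phi\|+\|\Phi\|^2}{\sqrt T}\Bigr\}.
\]
Since $\sqrt T\kappa\to0$, both braces are $o_p(1)$ in the same two senses. Thus $\varrho_i=o_p(1)$ and, by Cauchy--Schwarz, $\av_k\|\varrho_k\|=o_p(1)$. The first brace is at most $1+o_p(1)$ uniformly in $k$, so $|\varrho_k|_N=O_p(1)$. Lemma \ref{le:moment}(i) gives $|T^{-1/2}W_k^\top\eps_k|_N=O_p(1)$, and the bound on $|s_k|_N$ follows from \eqref{eq:score}.
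\end{proof}

\section{Proof of Theorem \ref{th:rate}}

\begin{proof}
Let $R=M_{\wh F}\wt F$ and $\wh W=(X_i,\wt F-R)$. By Proposition \ref{pr:factor} and Lemma \ref{le:score}, $\|R\|=o_p(1)$ and $\|\wh W-W_i\|=O_p(\sqrt{T\kappa})$. With probability tending to one, $\wh W$ therefore has full column rank, and $\wt F-R=P_{\wh F}\wt F$ is a basis for the span of $\wh F$. So $\wh\beta_i$ is the first block of the coefficient in the regression of $z_i$ on $\wh W$. By \eqref{eq:recenter},
\[
\sqrt T(\wh\beta_i-\beta_i^0)=(I_q,0)\Bigl(\frac{\wh W^\top\wh W}{T}\Bigr)^{-1}\frac{\wh W^\top(u_i+R\lambda_i)}{\sqrt T}.
\]
The last factor is $s_i+o_p(1)$, because $\|u_i\|$ and $\|\wh W\|$ are $O_p(\sqrt T)$. We have $\|\zeta_i\|\le\|\Phi\|\|\eps_i\|/\sqrt T=O_p(\sqrt{T\kappa})$, so $s_i=O_p(\sqrt{T\kappa})$ by \eqref{eq:score}. The inverse differs from $(W_i^\top W_i/T)^{-1}$ by $O_p(\sqrt\kappa)$, so replacing it costs $O_p(\sqrt T\kappa)=o_p(1)$. The first block row of $(W_i^\top W_i/T)^{-1}$ is $A_i(I_q,-X_i^\top F^0/T)$. Applying this row to \eqref{eq:score}, with $\varrho_i=o_p(1)$, proves \eqref{eq:expansion}.

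The first term of \eqref{eq:expansion} is $O_p(1)$ by Lemma \ref{le:moment}(i), and $\|b_k\|\le C\|\zeta_k\|$. Part (i) follows because $T\kappa=1+T/N$, and part (ii) follows from Lemma \ref{le:score}.

For (iii), split the sum defining $\Phi$ into $\Phi_1$, over $k\in\mathcal I$, and $\Phi_2$, over the other units. Then
\[
\|\Phi_1\|\le\frac CN\sum_{k\in\mathcal I}(\|\eps_k\|+\|d_k\|)=O_p\bigl(|\mathcal I|\sqrt T/N+\sqrt{|\mathcal I|/N}\bigr)=o_p(1),
\]
so $T^{-1/2}\Phi_1^\top\eps_i=o_p(1)$. By conditional independence,
\[
E\bigl(T^{-1}\|\Phi_2^\top\eps_i\|^2\mid\cX,\Phi_2\bigr)\le M\|\Phi_2\|^2/T=O_p(\kappa).
\]
Hence $\zeta_i=o_p(1)$.
\end{proof}

\section{Proof of Theorem \ref{th:normal}}

\begin{proof}
Lemma \ref{le:moment}(ii) gives $U_i=T^{-1/2}X_i^\top M_{F^0}\eps_i+o_p(1)$. The limit law follows from \eqref{eq:expansion} and Slutsky's theorem.

For the comparison with HKWW, put $L_j=G_{ij}A_j-\mathbf 1(j=i)A_i$. The identity $G=I+GH/N$ gives $L_j=N^{-1}\sum_kG_{ik}H_{kj}A_j$. The blocks $H_{kj}$ and $A_j$ are bounded, so $\max_j\|L_j\|=O_p(1/N)$ by \eqref{eq:rows}. The $L_j$ are $\cX$-measurable, and \eqref{eq:rows} gives $\EX\|\sum_jL_jU_j\|^2=O_p(1/N)$. This proves \eqref{eq:rep}.

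The same identity for $G^0$ gives $G_{ij}^0A_j^0=\mathbf 1(j=i)A_i^0+O(1/N)$, uniformly in $j$. Substituting in $\Omega_i$ and using $\max_j\sum_k\|\Sigma_{jk}\|\le M$ gives $\Omega_i=A_i^0\Sigma_{ii}A_i^0+O(1/N)$.
\end{proof}

\section{Proof of Proposition \ref{pr:example}}

\begin{proof}
The design is nonrandom and bounded, and the responses are independent and identically distributed over $t$. The errors $\eps_{kt}=2\min(Y_{kt},0)+1/2$ are bounded, with variance $\sigma^2=5/12$.

\emph{Moment conditions.} Given $Y_1=(Y_{1t})_t$, the units are independent. Suppose that $v_k$ is a uniformly bounded function of $(Y_{kt})_t$ with $|E(v_k\mid Y_1)|\le Ck^{-1/2}$. Then
\[
\sum_{k_1,\dots,k_m}|Ev_{k_1}\cdots v_{k_m}|\le CN^{m/2},\qquad m=2,4,
\]
since an index occurring once contributes $C\sum_kk^{-1/2}\le C\sqrt N$, and a repeated index contributes $CN$. This applies to $v_k=\eps_{kt}$, for which $E(v_k\mid Y_1)=k^{-1/2}\eps_{1t}$, and to $v_k=\eps_{kt}\eps_{ks}-E\eps_{kt}\eps_{ks}$. With independence over time, it gives Assumptions H-3.3 and H-3.4, apart from the first bound in H-3.3(iv). That bound concerns $\operatorname{cov}(\eps_{kt}\eps_{ks},\eps_{lu}\eps_{lv})$, which vanishes unless $\{t,s\}=\{u,v\}$. The terms with $t=s$ sum to $O(TN^2)$, and the others to at most $2T^2\sum_{k,l}\delta_{kl}^2=O(T^2N)$, as required.

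\emph{Identification.} The matrix $W_k^\top W_k/T$ has rows $(2,1)$ and $(1,1)$. For Assumption H-3.5(ii), it suffices to bound $\av_k\|P_{M_FX_k}v\|^2$ away from one, for $F\in\mathcal F$ and unit vectors $v\perp F$. By Bessel's inequality, all but at most $50$ indices satisfy $\|P_{(F,v)}\xi_k\|\le\sqrt T/5$, and hence $\|P_{(F,v)}X_k\|^2\le1.44\,T$. For these indices, with $y=\|P_FX_k\|^2/T$,
\[
\|P_{M_FX_k}v\|^2=\frac{(v^\top X_k)^2}{\|M_FX_k\|^2}\le\frac{1.44-y}{2-y}\le0.72 .
\]
The average is thus at most $0.72+50/N$.

\emph{Remaining conditions.} We have $M_{F^0}X_k=\xi_k$, $A_k=a_{jk}=1$ and $H=I_N$, which gives Assumptions H-3.6 and H-3.7. The scores $U_k=T^{-1/2}\xi_k^\top(\eps_k-\av_l\eps_l)$ are uncorrelated, with variances tending to $\sigma^2$. (For the version in the footnote, their covariances are $\sigma^2\{\mathbf 1(j=k)-1/N\}$.) Any finite set of them is asymptotically normal by Lindeberg's theorem, which gives Assumption H-3.8. Since $X_{kt}\in\{0,2\}$, the estimate $2\wh\alpha_k$ is a sample median of $T/2$ independent uniform variables. Hence $Ed_k^2\le C$, and Assumption \ref{as:first} holds.

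\emph{The limit.} Here $b_1=\zeta_1=-2T^{-1/2}\av_k\eps_1^\top(\eps_k+\Delta_k)$. The variable $T^{-1/2}\av_k\eps_1^\top\eps_k$ has mean $\sigma^2\sqrt T\av_kk^{-1/2}\to4\sigma^2$, and variance at most $CE(\av_k\eps_{kt})^2=O(1/N)$. Since $|E\psi_{kt}\eps_{1t}|\le Ck^{-1/2}$, we have $EK_k(\eps_1)^2\le C(1/k+1/T)$. Lemma \ref{le:first} then gives
\[
T^{-1/2}\av_k|\eps_1^\top\Delta_k|\le|d_k|_N\,|K_k(\eps_1)|_N=o_p(1).
\]
Therefore $b_1\xrightarrow{p}-8\sigma^2=-10/3$, and Theorem \ref{th:normal} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ando and Bai(2015)]{AB}
Ando, T. and J. Bai (2015). Asset pricing with a general multifactor structure. \emph{Journal of Financial Econometrics} 13, 556--604.

\bibitem[Bai(2003)]{Bai03}
Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

\bibitem[Bai(2009)]{Bai09}
Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

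\bibitem[Bai and Ng(2020)]{BN}
Bai, J. and S. Ng (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\bibitem[Barendse(2020)]{Bar}
Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

\bibitem[Fissler and Ziegel(2016)]{FZ}
Fissler, T. and J. F. Ziegel (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44, 1680--1707.

\bibitem[He et al.(2023)]{HTZ}
He, X., K. M. Tan, and W.-X. Zhou (2023). Robust estimation and inference for expected shortfall regression with many regressors. \emph{Journal of the Royal Statistical Society, Series B} 85, 1223--1246.

\bibitem[Hou et al.(2026a)]{HKWW}
Hou, Y., X. Kong, Y. Wang, and B. Wu (2026a). Expected shortfall panel regression. arXiv:2604.12458, with supplementary materials.

\bibitem[Hou et al.(2026b)]{HKWW2}
Hou, Y., X. Kong, Y. Wang, and B. Wu (2026b). Expected shortfall factor models: Common tail losses and expected returns. arXiv:2609.10587.

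\bibitem[Knight(1998)]{Kn}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.

\bibitem[Moon and Weidner(2015)]{MW}
Moon, H. R. and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. \emph{Econometrica} 83, 1543--1579.

\bibitem[Song(2013)]{Song}
Song, M. (2013). Asymptotic theory for dynamic heterogeneous panels with cross-sectional dependence and its applications. Working paper, Columbia University.

\bibitem[Stigler(1973)]{St}
Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. \emph{Annals of Statistics} 1, 472--477.

\bibitem[Wei and Zitikis(2022)]{WZ}
Wei, Y. and R. Zitikis (2022). Assessing the difference between integrated quantiles and integrated cumulative distribution functions. arXiv:2210.16880.

\end{thebibliography}

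\end{document}
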